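# Minimax Convergence Rates of Data-Normalized Adaptive Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much of the slowdown caused by eigenvalue spread can be removed by a data nonlinearity when the input statistics are unknown. The regressors are iid in time, the update is linear in the error, and the gain is an arbitrary function of the current regressor. For length $M$ and covariance eigenvalues in $[1/\chi,1]$, we study the best worst-case mean-square convergence rate. For Gaussian inputs with unknown eigenvectors, plain LMS is optimal within a factor $1+1/\chi$ as $M\to\infty$ with $\chi\ge2$ fixed. For Gaussian inputs with known eigenvectors, the optimal rate has order $\chi^{-1/4}/M$ and is attained by a new entrywise nonlinearity. For independent entries of bounded kurtosis, it has order $\chi^{-1/2}/M$ and is attained by the sign-regressor algorithm. The last two results hold for $M\ge C\ln^2(2\chi)$. They are cases of one law, whose exponent is set by the probability that an entry lies near zero.

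**Index Terms**—Adaptive filter, data nonlinearity, eigenvalue spread, mean-square convergence, minimax design, sign-regressor algorithm.

## I. INTRODUCTION

Adaptive filters are used when the statistics of the data are not known in advance, and data normalization is meant to make their performance insensitive to those statistics. Dividing the update by the regressor energy removes the dependence on input power. Whether some other function of the regressor can remove the dependence on input color is a harder question.

Many individual nonlinearities have been studied [2]–[5], and Al-Naffouri and Sayed [1] gave a weighted variance relation that covers scalar and matrix nonlinearities for general input distributions. Their relation evaluates a given filter on a given input. Earlier work on optimal design also takes the input statistics as given. Bershad [6] optimized an entrywise nonlinearity for white Gaussian data and found the form $x/(1+cx^2)$. Douglas and Meng [7] optimized functions of the whole regressor and obtained normalized updates. It is also known that nonlinear data functions can be destabilized by suitable inputs [8], and that taking signs rescales each tap by its inverse standard deviation [4], [9].

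We know of no earlier result that bounds what *every* nonlinearity can achieve on an unknown input. A general nonlinearity couples all the taps and produces a nonsymmetric mean update. Such coupling can transfer damping from fast modes to slow ones [10], so the modes cannot be examined separately. In this paper we prove such bounds, together with matching designs, starting from the variance relation of [1].

### A. Contributions of the Work

Table I lists the results. The efficiency $\eta$ is $M$ times the best worst-case rate. It equals one for a Gaussian input whose covariance is known.

**TABLE I.** Minimax efficiency for iid regressors. The first row is for $M\to\infty$ with $\chi\ge2$ fixed. The other rows are for $M\ge C\ln^2(2\chi)$.

| Input class | Efficiency $\eta$ | Attained by |
|---|---|---|
| Gaussian, eigenvectors unknown | $(4/\chi)(1+O(1/\chi))$ | LMS |
| Independent entries, bounded kurtosis | $\Theta(\chi^{-1/2})$ | sign regressor |
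| Gaussian, eigenvectors known | $\Theta(\chi^{-1/4})$ | $\operatorname{sgn}x+\chi^{-1/4}x/(x^2+1/\chi)$ |
| Class (2), $0<\alpha<2$ | $\Theta(\chi^{-(2-\alpha)/4})$ | see (9) |
| Class (2), $\alpha=2$ | $\Theta(1/\ln(2\chi))$ | $x/(x^2+1/\chi)$ |
| Class (2), $\alpha>2$ | $\Theta(1)$ | $x/(x^2+1/\chi)$ |

a) Section III constructs the entrywise nonlinearities. They cost $O(M)$ operations per iteration, store only the weights, and have bounded misadjustment (Theorem 1).

b) Section IV shows that no function of the regressor improves on them by more than a constant factor in the worst case (Theorem 2). The main tool is a determinant inequality that holds for nonsymmetric updates.

c) Section V shows that, for long filters, this advantage over LMS disappears when the eigenvectors are unknown (Theorem 3).

### B. Notation

Data are real and vectors are columns. We write $|x|$ for the Euclidean norm, $\|x\|_\Sigma^2=x^T\Sigma x$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Inequalities between symmetric matrices are in the semidefinite order. A generic regressor is $u$, with entries $u_k$, variances $\sigma_k^2$, and covariance $R$. Positive constants $c,C$ may change from line to line. Outside Section V and Appendix B, they depend only on the parameters $\alpha,K$ introduced below.

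### C. Filters and Input Classes

Let $d(i)=\mathbf u_i^Tw^o+v(i)$. The regressors $\mathbf u_i\in\mathbb R^M$ are iid. The noise is iid, has mean zero and variance $\sigma_v^2$, and is independent of the regressors. We consider all filters

$$w_{i+1}=w_i+h(\mathbf u_i)e(i),\qquad e(i)=d(i)-\mathbf u_i^Tw_i, \tag{1}$$

where $h:\mathbb R^M\to\mathbb R^M$ is any Borel function. The choice $h(u)=\mu H[u]u$ gives the matrix nonlinearities of [1]. Filters with extra state, such as recursive power normalization [11] or momentum [12], are outside this class.

For $\chi\ge1$, we use three classes of input distributions.

1. $\mathcal G(\chi)$ consists of the zero-mean Gaussian laws with $I/\chi\le R\le I$.
2. $\mathcal D(\chi)$ is the subclass with diagonal $R$. After a rotation, this is the case of known eigenvectors.
3. $\mathcal I_\alpha(\chi)$, for $\alpha\ge0$, consists of the laws with independent zero-mean entries such that

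$$\chi^{-1}\le\sigma_k^2\le1,\qquad Eu_k^4\le K\sigma_k^4,\qquad \Pr(|u_k|\le t\sigma_k)\le Kt^\alpha\quad(t>0). \tag{2}$$

Here $K$ is fixed, with $K\ge6$ if $\alpha=0$ and $K\ge3+2/\alpha$ otherwise. The last condition is void for $\alpha=0$, and $\mathcal D(\chi)\subset\mathcal I_1(\chi)$. The designer knows $M$ and the class, but not which member of the class generates the data.

## II. VARIANCE INEQUALITIES

### A. Convergence Rate

Put $\tilde w_i=w^o-w_i$, $T=I-h(u)u^T$, and $\mathcal F(\Sigma)=E[T^T\Sigma T]$. The variance relation of [1] reads

$$E\|\tilde w_{i+1}\|_\Sigma^2=E\|\tilde w_i\|^2_{\mathcal F(\Sigma)}+\sigma_v^2E\|h\|_\Sigma^2. \tag{3}$$

The *rate* $r(h)$ is one minus the spectral radius of $\mathcal F$, with $r(h)=-\infty$ if $E|h|^2|u|^2=\infty$. Thus, the slowest mean-square transient decays as $(1-r(h))^i$. The *minimax efficiency* of a class $\mathcal C$ is

$$\eta_M(\mathcal C)=M\,\sup_h\ \inf_{\text{laws in }\mathcal C}r(h).$$

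### B. Sufficient and Necessary Conditions

Since $\mathcal F$ preserves the semidefinite order,

$$\Sigma>0\ \text{ and }\ \mathcal F(\Sigma)\le(1-r)\Sigma\quad\Longrightarrow\quad r(h)\ge r. \tag{4}$$

Conversely, let $0<r<r(h)$. The adjoint $\mathcal F^*(P)=E[TPT^T]$ has the same spectral radius as $\mathcal F$. Hence $P=\sum_{j\ge0}(1-r)^{-j}\mathcal F^{*j}(I)$ is positive definite and satisfies $\mathcal F^*(P)\le(1-r)P$. Expanding gives

$$AP+PA^T-rP\ \ge\ E[q\,hh^T],\qquad A=E[hu^T],\quad q=u^TPu. \tag{5}$$

This inequality is homogeneous in $P$. The matrix $P$ may depend arbitrarily on the input law.

The matrix $P^{-1/2}TP^{1/2}$ fixes a hyperplane, so its squared Frobenius norm is at least $M-1$. Taking the trace of $P^{-1}\mathcal F^*(P)$ yields

$$r(h)\le1/M. \tag{6}$$

Versions of this bound appear in [13], [14]. For a Gaussian input with known $R$, it is attained by $h=R^{-1}u/(u^TR^{-1}u)$.

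## III. ENTRYWISE NONLINEARITIES

### A. Choice of the Weighting Matrix

Let $h_k=\mu\varphi(u_k)$, and define

$$a_k=E[u_k\varphi(u_k)],\qquad b_k=E[(\sigma_k^2+u_k^2)\varphi(u_k)^2].$$

Suppose that $u$ has mean zero and either has independent entries or is Gaussian. In both cases $u=Re_ku_k/\sigma_k^2+z$, where $e_k$ is the $k$th basis vector and $z$ has mean zero and is independent of $u_k$. Since $R=Re_ke_k^TR/\sigma_k^2+Ezz^T$,

$$E[\varphi(u_k)u^T]=\frac{a_k}{\sigma_k^2}e_k^TR,\qquad E[\varphi(u_k)^2uu^T]\le\frac{b_k}{\sigma_k^2}R.$$

Assume that $a_k\ge a>0$ and $b_k\le\Gamma a_k$ for all $k$. Choose $\Sigma=\operatorname{diag}(\sigma_k^2/a_k)$ and $\mu=\theta/(M\Gamma)$, with $0<\theta<2$. Then $\Sigma A=\mu R$, and

$$\mathcal F(\Sigma)\le\Sigma-\mu(2-\theta)R,\qquad E\|h\|_\Sigma^2\le\mu\theta. \tag{7}$$

Let $\lambda$ be the smallest eigenvalue of the matrix of correlation coefficients $[R_{jk}/(\sigma_j\sigma_k)]$. Then $R\ge\lambda a\Sigma$. Using (7) in (4), and in (3) at steady state, we get

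$$r(h)\ge\frac{\theta(2-\theta)\lambda a}{M\Gamma},\qquad \mathrm{EMSE}:=\lim_iE\|\tilde w_i\|_R^2\le\frac{\theta\sigma_v^2}{2-\theta}. \tag{8}$$

It remains to make $a/\Gamma$ large for all the variances at once.

### B. Choice of the Nonlinearity

Put $s=\chi^{-1/2}$, and define, with $\varphi_\alpha(0)=0$,

$$\varphi_\alpha(x)=\begin{cases}\operatorname{sgn}x,&\alpha=0,\\[2pt] |x|^{1-\alpha}\operatorname{sgn}x+s^{1-\alpha/2}\dfrac{x}{x^2+s^2},&0<\alpha<2,\\[6pt] \dfrac{x}{x^2+s^2},&\alpha\ge2.\end{cases} \tag{9}$$

Let $x$ be an entry that satisfies (2), with standard deviation $\sigma\in[s,1]$. The Paley–Zygmund inequality gives $\Pr(|x|\ge\sigma/2)\ge1/(2K)$. On this event, $x^2/(x^2+s^2)\ge1/5$. Moreover,

$$E\frac1{x^2+s^2}=\int_0^\infty\frac{2t\Pr(|x|\le t)}{(t^2+s^2)^2}\,dt\le\begin{cases}C\sigma^{-\alpha}s^{\alpha-2},&\alpha<2,\\ C\sigma^{-2}\ln(2\chi),&\alpha=2,\\ C\sigma^{-2},&\alpha>2.\end{cases} \tag{10}$$

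*Case $\alpha=0$.* Here $a_k\ge c\sigma\ge cs$ and $b_k\le2\sigma^2\le Ca_k$.

*Case $0<\alpha<2$.* Put $p=2-\alpha$. Then $a_k\ge c(\sigma^p+s^{p/2})$. The kurtosis bound gives
$$E[x^2\varphi_\alpha^2]\le C(\sigma^{2p}+s^p)\le Ca_k.$$
We also have $E|x|^{2-2\alpha}\le C\sigma^{2-2\alpha}$. This is Jensen's inequality for $\alpha\le1$, and for $\alpha>1$ it follows from (2) because $2\alpha-2<\alpha$. Together with (10), it gives
$$\sigma^2E\varphi_\alpha^2\le C(\sigma^{2p}+\sigma^p)\le Ca_k.$$
We can therefore take $a=cs^{p/2}$ and $\Gamma=C$.

*Case $\alpha\ge2$.* Now $a_k\ge c$ and $b_k\le1+\sigma^2E[1/(x^2+s^2)]$. By (10), we can take $\Gamma=C\ln(2\chi)$ for $\alpha=2$, and $\Gamma=C$ for $\alpha>2$.

In every case, $a/\Gamma\ge c\,\psi_\alpha(\chi)$, where

$$\psi_\alpha(\chi)=\begin{cases}\chi^{-(2-\alpha)/4},&0\le\alpha<2,\\ 1/\ln(2\chi),&\alpha=2,\\ 1,&\alpha>2.\end{cases}$$

Substituting into (8) proves the following.

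**Theorem 1 (Entrywise Nonlinearities):** *Let $h_k=\theta\varphi_\alpha(u_k)/(M\Gamma)$, with $0<\theta<2$ and $\Gamma$ as above. For every $M$ and every law in $\mathcal I_\alpha(\chi)$,*

$$r(h)\ge\frac{c\,\theta(2-\theta)\psi_\alpha(\chi)}{M},\qquad \mathrm{EMSE}\le\frac{\theta\sigma_v^2}{2-\theta}.$$

*For $\alpha=1$, the same bounds hold for every zero-mean Gaussian input with $\sigma_k^2\in[1/\chi,1]$, with the rate bound multiplied by $\lambda$.* ◇

The second term of $\varphi_1$ is essential. For the sign regressor and $R=\sigma^2I$, the Gaussian rate is exactly $\mu\sigma\sqrt{8/\pi}-M\mu^2\sigma^2$. Stability at $\sigma=1$ then limits the rate at $\sigma=s$ to $8\chi^{-1/2}/(\pi M)$.

## IV. A CONVERSE FOR INDEPENDENT ENTRIES

The idea of the converse is as follows. A weak tap takes values of size $s$, so it needs a gain of size $\rho/(Ms)$ to adapt at rate $\rho/M$. A strong tap can fall in the same range with probability $s^\alpha$, and it then receives the same gain. The resulting gradient noise is tolerable only if $\rho^2s^{\alpha-2}$ is bounded. To make this rigorous for an arbitrary $h$, we will replace individual taps by the pivots of a determinant.

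For $\alpha>2$, the bound (6) already matches Theorem 1. We therefore take $0\le\alpha\le2$.

### A. Test Distributions

We use laws $\nu_1,\dots,\nu_L$ on $\mathbb R$, called *levels*, with standard deviations $s_1\le\dots\le s_L$.

- For $\alpha<2$, let $L=2$, $s_1=s$, and $s_2=1$.
- For $\alpha=2$, let $L=1+\lfloor\log_2\sqrt\chi\rfloor$ and $s_j=2^{j-L}$.

For $\alpha>0$, let $\nu_j$ be the law of $s_jx$, where $x$ has density proportional to $|x|^{\alpha-1}e^{-\alpha x^2/2}$. This is the standard Gaussian when $\alpha=1$. In general, $Ex^2=1$, $Ex^4=1+2/\alpha$, and $\Pr(|x|\le t)\le e^{\alpha/2}t^\alpha$. For $\alpha=0$, take

$$\nu_1=\mathcal N(0,s^2),\qquad \nu_2=\tfrac12\mathcal N(0,s^2)+\tfrac12\mathcal N(0,2-s^2).$$

All these laws satisfy (2). When scaled to unit variance, each gives a variable $g$ with

$$Ee^{g^2/C}\le2,\qquad \sup_y\Pr(|g-y|\le\delta)\le C(\delta\sqrt\chi)^c. \tag{11}$$

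Fix a level $\ell$. For $j\le\ell$, put $\tau_j=s_j/s_\ell$ and $\Lambda_j=d\nu_j/d\nu_\ell$. We claim that, for $y\sim\nu_\ell$ and all real $t_j$,

$$E\Big(\sum_{j\le\ell}t_j\Lambda_j(y)\Big)^2+E\Big(\sum_{j\le\ell}t_j\Lambda_j(y)\frac y{s_j}\Big)^2\le C\sum_{j\le\ell}t_j^2\tau_j^{-\alpha}. \tag{12}$$

For $\alpha=0$, this follows from $\Lambda_j\le2$. For $\alpha>0$, put $\Delta=\tau_i^2+\tau_j^2-\tau_i^2\tau_j^2$, which is at least $\max(\tau_i,\tau_j)^2$. Gamma integrals give

$$E[\Lambda_i\Lambda_j]=\Delta^{-\alpha/2},\qquad E\Big[\Lambda_i\Lambda_j\frac{y^2}{s_is_j}\Big]=\frac{\tau_i\tau_j}{\Delta}\,\Delta^{-\alpha/2}.$$

After multiplication by $(\tau_i\tau_j)^{\alpha/2}$, both are at most $\min(\tau_i/\tau_j,\tau_j/\tau_i)^{\alpha/2}$. For our levels, the symmetric matrix with these entries has row sums at most three. This proves (12).

A *configuration* assigns a level $\ell_k$ to each tap, with independent entries. Every configuration belongs to $\mathcal I_\alpha(\chi)$, and to $\mathcal D(\chi)$ when $\alpha=1$.

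Suppose that $r(h)>r=\rho/M$ for all configurations. We will show that $\rho\le C\psi_\alpha(\chi)$. Since $1/\chi\le C\psi_\alpha(\chi)$, we may assume that $\rho\ge1/\chi$.

### B. A Determinant Inequality

Fix a configuration, and put $g_k=u_k/s_{\ell_k}$ and $f_k=s_{\ell_k}h_k(u)$. A fixed diagonal similarity takes $T$ to $I-fg^T$. Thus, (5) provides $X>0$ such that

$$AX+XA^T-rX\ge N,\qquad A=E[fg^T],\quad N=E[qff^T],\quad q=g^TXg. \tag{13}$$

The following facts about $X$ are proved in Appendix A.

*Lemma 1:* If $M\ge C\ln^2(2\chi)$, then $X$ can be scaled so that:

a) $\det(I+MX)\le3^M$.

b) For each $k$, there is an event $\mathcal B_k$, determined by the entries $g_j$ with $j\ne k$, such that $q\ge1/2$ outside $\mathcal B_k$ and $\Pr(\mathcal B_k)\le\lambda_{\min}(X)/\chi$.

If a real matrix has a positive-definite symmetric part, then its determinant is at least the determinant of that part (the Ostrowski–Taussky inequality [15]). Apply this to $X^{-1/2}AX^{1/2}$, and then use $X^{-1}\ge M(I+MX)^{-1}$:

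$$\det A\ge2^{-M}\det\big(rI+N^{1/2}X^{-1}N^{1/2}\big)\ge2^{-M}\frac{\det\big(r(I+MX)+MN\big)}{\det(I+MX)}.$$

By Lemma 1a),

$$\det(MA)\ge6^{-M}\det(\rho I+M^2N). \tag{14}$$

For $S\ge0$, define the $k$th pivot by

$$\pi_k(S)=\min\{x^TSx:\ x_k=1,\ x_j=0\text{ for }j>k\}.$$

Then $\det S=\prod_k\pi_k(S)$ for $S>0$, and $\pi_k(\rho I+S)\ge\rho+\pi_k(S)$. Put

$$\gamma_k=\pi_k(M^2AA^T)>0,\qquad \zeta_k=\pi_k(M^2N).$$

Squaring (14) gives, for every configuration,

$$\prod_{k=1}^M\frac{\gamma_k}{(\rho+\zeta_k)^2}\ge36^{-M}. \tag{15}$$

### C. Changing the Level of One Tap

Fix $k$, and write $\ell=\ell_k$. A superscript $(j)$ will refer to the configuration in which tap $k$ is moved to level $j\le\ell$. We show that

$$\zeta_k\ge c\sum_{j\le\ell}\tau_j^{\alpha-2}\gamma_k^{(j)}. \tag{16}$$

The argument is a change of measure of Chapman–Robbins type [16].

Let $x$ attain the minimum that defines $\zeta_k$. Regard $F=x^Tf$ as a fixed function of $u$, so that $\zeta_k=M^2E[qF^2]$. Put

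$$m_j=E^{(j)}[Fg^{(j)}]=E[F\Lambda_j(u_k)g^{(j)}].$$

The function $\tau_jF$ is a combination of $f_1^{(j)},\dots,f_k^{(j)}$ in which $f_k^{(j)}$ has coefficient one. Therefore,

$$\gamma_k^{(j)}\le M^2\tau_j^2|m_j|^2. \tag{17}$$

Define

$$V=\sum_{j\le\ell}\tau_j^\alpha|m_j|^2,\qquad Y=\sum_{j\le\ell}\tau_j^\alpha\Lambda_j(u_k)\,m_j^Tg^{(j)},$$

so that $V=E[FY]$. The entries of $g^{(j)}$ other than the $k$th do not depend on $j$. They have mean zero and unit variance, and are independent of each other and of $u_k$. Applying (12) to each coordinate gives $EY^2\le CV$.

Outside $\mathcal B_k$, we have $Y^2/q\le2Y^2$. On $\mathcal B_k$, the bounds $|g^{(j)}|^2\le\chi|g|^2$ and $q\ge\lambda_{\min}(X)|g|^2$ give

$$\frac{Y^2}q\le\frac{\chi}{\lambda_{\min}(X)}\Big(\sum_{j\le\ell}\tau_j^\alpha|m_j|\Lambda_j(u_k)\Big)^2.$$

Since $\mathcal B_k$ is independent of $u_k$, Lemma 1b) and (12) now show that $E[Y^2/q]\le CV$. By Cauchy–Schwarz, $V^2\le E[qF^2]\,E[Y^2/q]$. Hence $V\le CE[qF^2]$, which together with (17) proves (16).

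### D. Averaging Over Configurations

Insert (16) into (15), take logarithms, and average over all $L^M$ configurations. It follows that there is a tap $k$, and a choice of levels for the other taps, such that

$$\prod_{\ell=1}^L\frac{\gamma^{(\ell)}}{\big(\rho+c\sum_{j\le\ell}(s_\ell/s_j)^{2-\alpha}\gamma^{(j)}\big)^2}\ge36^{-L}. \tag{18}$$

Here $\gamma^{(\ell)}$ is the value of $\gamma_k$ when tap $k$ has level $\ell$.

For $\alpha<2$, there are two factors. The first is at most $\gamma^{(1)}/\rho^2$. By $(x+y)^2\ge4xy$, the second is at most $1/(4c^2\chi^{1-\alpha/2}\gamma^{(1)})$. Thus $\rho^2\le C\chi^{-(1-\alpha/2)}$, as required.

For $\alpha=2$, put $z_0=\rho$ and $z_\ell=\rho+c\sum_{j\le\ell}\gamma^{(j)}$. The $\ell$th factor is

$$\frac{z_\ell-z_{\ell-1}}{cz_\ell^2}\le\frac1c\Big(\frac1{z_{\ell-1}}-\frac1{z_\ell}\Big).$$

The factors therefore sum to at most $1/(c\rho)$. The arithmetic–geometric mean inequality gives $\rho\le36/(cL)\le C/\ln(2\chi)$.

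Combining these bounds with Theorem 1 at $\theta=1$, we obtain the following.

**Theorem 2 (Minimax Rates for Independent Entries):** *For each $\alpha\ge0$, there are constants $c,C$, depending only on $\alpha$ and $K$, such that for all $\chi\ge1$ and $M\ge C\ln^2(2\chi)$,*

$$c\,\psi_\alpha(\chi)\le\eta_M(\mathcal I_\alpha(\chi))\le C\psi_\alpha(\chi).$$

*In the same range of $M$, with absolute constants,*

$$c\,\chi^{-1/4}\le\eta_M(\mathcal D(\chi))\le C\chi^{-1/4}.$$ ◇

## V. GAUSSIAN INPUTS WITH UNKNOWN EIGENVECTORS

### A. The LMS Algorithm

For $h=\mu u$, the Gaussian fourth-moment formula gives

$$\mathcal F(R^{-1})=R^{-1}-2\mu I+(M+2)\mu^2R.$$

Choose $\mu=2\chi/[(M+2)(\chi+1)]$. For each eigenvalue $\lambda$ of $R$, the number $x=(M+2)\mu\lambda$ satisfies $x(2-x)\ge4\chi/(\chi+1)^2$. By (4), throughout $\mathcal G(\chi)$,

$$r(h)\ge\frac{4\chi}{(M+2)(\chi+1)^2}. \tag{19}$$

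### B. Constraints Imposed by a White Input

Let $\chi>2$. Fix $\beta,\delta>0$, and suppose that for infinitely many $M$ some $h$ has rate greater than $(2\beta+\delta)/M$ throughout $\mathcal G(\chi)$. Also fix $\omega\in[1/2,1-1/\chi)$ and $\kappa\in(0,1)$. In this section, constants may depend on these numbers, but not on $M$ or $h$. We take $M$ large.

Choose $\tau\in[1/(\chi(1-\omega)),1)$. Replace $u$ by $u/\sqrt\tau$ and $h$ by $\sqrt\tau h$, which leaves $T$ unchanged. The class now contains every $R$ with $(1-\omega)I\le R\le I/\tau$.

Put $H=Mh$ and $A_R=E_R[Hu^T]$. For each such $R$, (5) provides $P>0$ with

$$(A_R-\beta I)P+P(A_R-\beta I)^T\ge\delta P+M^{-1}E_R[qHH^T]. \tag{20}$$

All eigenvalues of $A_R-\beta I$ therefore have positive real parts, so

$$\det(A_R-\beta I)>0. \tag{21}$$

From now on, $E$, $P$, and $q$ refer to $R=I$. Let $m=\lceil\kappa M\rceil$ and $n=M-m$. Rotate the coordinates and scale $P$ so that

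$$P=\operatorname{diag}(p_k),\qquad p_1\ge\dots\ge p_M,\qquad p_m=1.$$

Let $\Pi$ be the projection onto the last $n$ coordinates. Define

$$G=(A_I-\beta I)^{-1},\qquad B=I+\beta G,\qquad f=GH,\qquad y_k=G_{kk}.$$

Then $E[fu^T]=B$. Multiplying (20) by $G$ and $G^T$ gives

$$GP+PG^T\ge\delta GPG^T+M^{-1}E[qff^T].$$

In particular, $\hat G=P^{-1/2}GP^{1/2}$ satisfies $\hat G+\hat G^T\ge\delta\hat G\hat G^T$. Consequently,

$$\|\hat G\|\le2/\delta,\qquad 0<y_k\le2/\delta,\qquad E[qf_k^2]\le2Mp_ky_k. \tag{22}$$

The numbers $t_k=E[p_ku_k^2/q]$ sum to one. Applying Cauchy–Schwarz to $E[f_ku_k]=1+\beta y_k$, we find

$$\frac{(1+\beta y_k)^2}{2y_k}\le Mt_k. \tag{23}$$

The left side is convex in $y_k$. Hence, with $\bar y=n^{-1}\sum_{k>m}y_k$,

$$2\beta\le\frac Mn\cdot\frac{4\beta\bar y}{(1+\beta\bar y)^2}. \tag{24}$$

Let $q_1=\sum_{j\le m}p_ju_j^2$. Then $q\ge q_1\ge\sum_{j\le m}u_j^2$, so $E[1/q_1]\le1/(m-2)$. For $k>m$, this gives $t_k\le p_k/(m-2)$. The left side of (23) is at least $2\beta$, and therefore

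$$\beta\kappa\le p_k\le1\qquad(k>m). \tag{25}$$

### C. Hiding a Weak Direction

Let $a$ be uniform on the unit sphere in the range of $\Pi$, and put

$$R_a=I-\omega(aa^T-\Pi/n).$$

For large $M$, every $R_a$ is in the class. Write $E_a$ for expectation under $\mathcal N(0,R_a)$, and $\operatorname{Av}$ for the average over $a$. The next lemma, proved in Appendix B, shows that the nonlinear part of a function barely responds to $a$. It is stated on the range of $\Pi$, identified with $\mathbb R^n$.

*Lemma 2:* If $x\sim\mathcal N(0,I_n)$ under $E$, and $E\phi(x)^2<\infty$, then

$$\operatorname{Av}\Big[(E_a\phi-E\phi)^2+\big|E_a[\phi x]-R_aE[\phi x]\big|^2\Big]\le Cn^{-2}E\phi^2.$$

Define $Z=\operatorname{diag}(z_j)$, with $z_j=E[u_j^2/q_1]$ for $j\le m$ and $z_j=1/M$ for $j>m$. Then $\operatorname{Tr}(ZP)\le2$. We claim that every scalar function $F$ with $E[qF^2]<\infty$ satisfies

$$\operatorname{Av}\big|Z^{-1/2}\big(E_a[Fu]-R_aE[Fu]\big)\big|^2\le Cn^{-2}E[qF^2]. \tag{26}$$

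Under $E_a$, the first $m$ coordinates keep their law and remain independent of $\Pi u$.

For the last $n$ coordinates in (26), apply Lemma 2 to $\bar F=E[F\mid\Pi u]$. Conditional Cauchy–Schwarz gives $E\bar F^2\le E[q_1F^2]/(m-2)$, which absorbs the factor $1/z_j=M$.

For $j\le m$, apply Lemma 2 to $F_j=E[Fu_j\mid\Pi u]$. The variables $u_j/\sqrt{z_jq_1}$ are orthonormal and independent of $\Pi u$. Bessel's inequality, applied conditionally to $\sqrt{q_1}F$, gives $\sum_{j\le m}EF_j^2/z_j\le E[q_1F^2]$. This proves (26).

Now write

$$G(A_{R_a}-\beta I)=I+\Delta_a-\omega Baa^T, \tag{27}$$

where

$$\Delta_a=\big(E_a[fu^T]-BR_a\big)+\frac\omega nB\Pi.$$

Since $B=P^{1/2}(I+\beta\hat G)P^{-1/2}$, (22) and (25) imply

$$\|Z^{1/2}B\Pi\|_F\le C,\qquad \|\Pi B\Pi\|\le C.$$

Apply (26) to each $F=f_k$, multiply by $z_k$, and sum using (22). Together with $\Pi Z^{-1/2}=\sqrt M\,\Pi$, this yields

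$$\operatorname{Av}\|Z^{1/2}\Delta_aZ^{-1/2}\|_F^2\le\frac C{n^2}\Big(M\sum_kz_kp_ky_k+M\Big)\le\frac CM. \tag{28}$$

We also have

$$|Z^{-1/2}a|^2=M,\qquad \operatorname{Av}|Z^{1/2}Ba|^2\le C/n,\qquad \operatorname{Av}(a^TBa-1-\beta\bar y)^2\le C/n.$$

It follows that $\det(I+\Delta_a)>0$ with probability tending to one over $a$, and that

$$a^T(I+\Delta_a)^{-1}Ba-(1+\beta\bar y)\to0\quad\text{in probability}.$$

By (21), the determinant of (27) is positive for every $a$. When $I+\Delta_a$ is invertible, this determinant equals

$$\det(I+\Delta_a)\,\big[1-\omega a^T(I+\Delta_a)^{-1}Ba\big].$$

We conclude that $\beta\bar y\le(1-\omega)/\omega+o(1)$.

The function $4x/(1+x)^2$ is continuous and increasing on $[0,1]$, with maximum at $x=1$, and $(1-\omega)/\omega\le1$. Thus (24) gives

$$2\beta\le\frac{4\omega(1-\omega)}{1-\kappa}.$$

Letting $\kappa\to0$ and $\omega\to1-1/\chi$ shows that $2\beta\le4(\chi-1)/\chi^2$. For $\chi=2$, the same bound is (6). Together with (19), this establishes the following.

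**Theorem 3 (Near-Optimality of LMS):** *For every fixed $\chi\ge2$,*

$$\frac{4\chi}{(\chi+1)^2}\le\liminf_{M\to\infty}\eta_M(\mathcal G(\chi))\le\limsup_{M\to\infty}\eta_M(\mathcal G(\chi))\le\frac{4(\chi-1)}{\chi^2}.$$

*The lower bound is guaranteed by LMS with $\mu=2\chi/[(M+2)(\chi+1)]$. The ratio of the upper bound to the lower bound is less than $1+1/\chi$.* ◇

## VI. CONCLUDING REMARKS

For iid Gaussian regressors and long filters, the value of a data nonlinearity depends on what is known about the eigenvectors. If they are unknown, no function of the current regressor improves the worst-case rate of LMS by more than a factor $1+1/\chi$. If they are known, a fixed entrywise function reduces the effective spread to order $\chi^{1/4}$, and no function does better. The converses place no constraint on the steady-state error, so accepting more misadjustment does not help.

The constants in Theorem 2 are not optimized, and Theorem 3 leaves the exact value open within the stated factor. The theorems concern mean-square rates under independence in time. They do not cover almost-sure rates or tapped-delay-line regressors, and Theorem 3 does not cover $\chi\to\infty$ at fixed $M$.

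## APPENDIX A
## PROOF OF LEMMA 1

Let $x_-$ and $x_+$ be the extreme eigenvalues of $X$, with unit eigenvectors $v_-$ and $v_+$. Evaluate (13) at $v_-$ and complete the square:

$$rx_-\le E\big[2x_-(v_-^Tf)(v_-^Tg)-q(v_-^Tf)^2\big]\le x_-^2E\frac{(v_-^Tg)^2}q.$$

Thus,

$$r\le E\frac{x_-(v_-^Tg)^2}{q}. \tag{29}$$

The quantity inside this expectation never exceeds one. Recall also that $r\ge1/(M\chi)$.

Let $X'$ be obtained from $X$ by capping its eigenvalues at $M^{-1/2}$. By continuity, we can scale $X$ so that $\operatorname{Tr}X'=1$. Then $x_-\le1/M$, and at most $\sqrt M$ eigenvalues are capped.

For each $k$, put $X_k=X'-X'e_ke_k^TX'/X'_{kk}$. This matrix satisfies

$$0\le X_k\le X',\qquad X_ke_k=0,\qquad \operatorname{Tr}X_k\ge1-M^{-1/2}.$$

Both $\|X_k\|$ and $\|X_k\|_F^2$ are at most $M^{-1/2}$. Define $\mathcal B_k=\{g^TX_kg<1/2\}$. This event does not involve $g_k$, and $q\ge1/2$ outside it.

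The Hanson–Wright inequality [17] states that, for independent zero-mean unit-variance entries obeying the first bound in (11),

$$\Pr(|g^TSg-\operatorname{Tr}S|>t)\le2\exp\big[-c\min(t^2/\|S\|_F^2,\ t/\|S\|)\big].$$

For $M\ge C\ln^2(2\chi)$ with $C$ large, it gives

$$\Pr(\mathcal B_k)\le2e^{-c\sqrt M}\le r/(4\chi).$$

By (29), $r\le2x_-+\Pr(\mathcal B_k)$, so $x_-\ge r/4$. This proves b).

Next, $q\ge x_+(v_+^Tg)^2$. Hence (29) implies, for every $\delta>0$,

$$r\le\Pr(|v_+^Tg|\le\delta)+\frac{x_-}{x_+\delta^2}.$$

Some entry of $v_+$ has magnitude at least $M^{-1/2}$. Conditioning on the other entries of $g$ and using (11) bounds the probability by $C(\delta\sqrt{M\chi})^c$. Choose $\delta$ to be a sufficiently large negative power of $2M\chi$, so that this bound is at most $r/2$. Then $1+Mx_+\le(2M\chi)^C$.

Finally, the arithmetic–geometric mean inequality gives $\det(I+MX')\le2^M$. Therefore,

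$$\det(I+MX)\le2^M(2M\chi)^{C\sqrt M}\le3^M,$$

after enlarging the constant in the condition on $M$. This proves a).

## APPENDIX B
## PROOF OF LEMMA 2

Since $0<R_a<2I$, the likelihood ratio of $\mathcal N(0,R_a)$ to $\mathcal N(0,I)$ is square integrable, and so is its product with $x$. The norms do not depend on $a$. By density, it is enough to treat polynomials $\phi$.

Put $U_a=\omega(aa^T-I/n)$ and $T_j=E[\nabla^j\phi]$. Parseval's identity for the Hermite expansion is

$$\sum_j\|T_j\|_F^2/j!=E\phi^2.$$

For a polynomial, the expectation under $\mathcal N(0,R)$ is $\exp(\tfrac12\langle R,\nabla^2\rangle)\phi$ evaluated at the origin. This formula and Gaussian integration by parts give

$$E_a\phi-E\phi=\sum_{l\ge1}\frac{(-1/2)^l}{l!}\,T_{2l}[U_a^{\otimes l}],$$

$$E_a[\phi x]-R_aE[\phi x]=R_a\sum_{l\ge1}\frac{(-1/2)^l}{l!}\,T_{2l+1}[\,\cdot\,,U_a^{\otimes l}].$$

We claim that every symmetric tensor $S$ of order $2l$ satisfies

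$$\operatorname{Av}\big(S[U_a^{\otimes l}]\big)^2\le2\omega^{2l}n^{-2}\|S\|_F^2. \tag{30}$$

For $l=1$, this follows from

$$\operatorname{Av}\Big(a^TSa-\frac{\operatorname{Tr}S}n\Big)^2=\frac{2\|S-(\operatorname{Tr}S/n)I\|_F^2}{n(n+2)}.$$

For $l\ge2$, the best constant in (30) is at most the norm of the integral operator on the sphere with kernel

$$\langle U_a,U_b\rangle^l=\omega^{2l}\big((a^Tb)^2-1/n\big)^l.$$

Because $|(a^Tb)^2-1/n|\le1$, Schur's test bounds this norm by

$$\omega^{2l}\operatorname{Av}\big((a^Tb)^2-1/n\big)^2\le2\omega^{2l}/n^2.$$

Apply (30) to $T_{2l}$ and to each slice of $T_{2l+1}$. By the Minkowski and Cauchy–Schwarz inequalities, each of the two sums above has mean square at most

$$\frac2{n^2}\sum_{l\ge1}\frac{(2l+1)!\,\omega^{2l}}{4^l(l!)^2}\,E\phi^2\le\frac{2E\phi^2}{n^2(1-\omega^2)^{3/2}}.$$

Since $\|R_a\|\le2$, the lemma follows.

## REFERENCES

[1] T. Y. Al-Naffouri and A. H. Sayed, "Transient analysis of data-normalized adaptive filters," *IEEE Trans. Signal Process.*, vol. 51, 2003.

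[2] A. Feuer and E. Weinstein, "Convergence analysis of LMS filters with uncorrelated Gaussian data," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[3] D. T. M. Slock, "On the convergence behavior of the LMS and the normalized LMS algorithms," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[4] E. Eweda, "Analysis and design of a signed regressor LMS algorithm for stationary and nonstationary adaptive filtering with correlated Gaussian data," *IEEE Trans. Circuits Syst.*, vol. 37, 1990.

[5] S. C. Douglas, "A family of normalized LMS algorithms," *IEEE Signal Process. Lett.*, vol. 1, 1994.

[6] N. J. Bershad, "On the optimum data nonlinearity in LMS adaptation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

[7] S. C. Douglas and T. H.-Y. Meng, "Normalized data nonlinearities for LMS adaptation," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[8] W. A. Sethares, "Adaptive algorithms with nonlinear data and error functions," *IEEE Trans. Signal Process.*, vol. 40, 1992.

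[9] K. L. Xiao, N. Marshall, A. Agarwala, and E. Paquette, "Exact risk curves of signSGD in high-dimensions: Quantifying preconditioning and noise-compression effects," in *Proc. ICML*, 2025, arXiv:2411.12135.

[10] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, "Accelerating Gaussian diffusions," *Ann. Appl. Probab.*, vol. 3, 1993.

[11] S. S. Narayan, A. M. Peterson, and M. J. Narasimha, "Transform domain LMS algorithm," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 31, 1983.

[12] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, "Accelerating stochastic gradient descent for least squares regression," in *Proc. COLT*, 2018.

[13] R. M. Gower and P. Richtárik, "Randomized iterative methods for linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[14] R. Arya, C.-Y. Chiu, and G. Ranade, "Stabilizability of vector systems with uniform actuation unpredictability," arXiv:2105.04652, 2021.

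[15] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

[16] D. G. Chapman and H. Robbins, "Minimum variance estimation without regularity assumptions," *Ann. Math. Statist.*, vol. 22, 1951.

[17] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
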